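# How singular must the error be? Sharp thresholds for root-$n$ deconvolution on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density supported on $[0,1]$ is observed through an additive error whose Fourier transform is of exact order $(1+|t|)^{-\beta}$. We assume only that the observations have a bounded density. Marteau and Sart built a general estimation procedure for $\beta<1/2$, and we determine how far this condition can be relaxed. There is an error density for which the distribution function can be estimated in supremum norm at rate $n^{-1/2}$ if and only if $\beta\le 1$. It can be chosen with a finite $p$-th moment if and only if $\beta<(2p+1)/(3p+1)$, with moments of all orders if and only if $\beta\le 2/3$, and with compact support if and only if $\beta<1/2$. For $(2p+1)/(3p+1)\le\beta<1$, we find, up to a logarithmic factor, the best rate that an error with a finite $p$-th moment allows.

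*2020 Mathematics Subject Classification.* 62G05, 62G20.

*Keywords.* Deconvolution, singular errors, minimax lower bounds, median of means.

## 1. Introduction

We observe independent copies $Y_1,\dots,Y_n$ of

$$Y=X+\varepsilon, \tag{1}$$

where $X$ and $\varepsilon$ are independent. The error $\varepsilon$ has a known density $q$, whose Fourier transform $q^\star$ decays like $|t|^{-\beta}$. The variable $X$ has an unknown density $f_0$ vanishing outside $[0,1]$, and distribution function $F_0$. We ask for which $\beta$ the function $F_0$ can be estimated at the parametric rate without any smoothness of $f_0$.

Since [7], rates in deconvolution have been expressed in terms of $\beta$. For distribution functions, the critical value in the literature is $1/2$. Root-$n$ consistency for sufficiently rough errors is studied in [9], and a Donsker theorem for $\beta<1/2$ is proved in [14] under regularity assumptions. In [2], the parametric rate is shown to be impossible for $\beta>1/2$ over Sobolev classes of densities on $\mathbb R$, provided the first two derivatives of $q^\star$ are also $O(|t|^{-\beta})$. The same value governs the estimation of jumps from indirect data [1, 8]. We refer to [11] for recent work on distribution functions without a density.

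The closest work is that of Marteau and Sart [10]. Their bounds on the stochastic error depend on $f_0$ only through

$$M_0=\|f_0*q\|_\infty .$$

For $\beta<1/2$, they estimate the probabilities of all subintervals of $[0,1]$ simultaneously with accuracy $\sqrt{M_0/n}$, and deduce a general $\mathbb L^1$ oracle inequality. They also show that piecewise constant densities cannot be estimated uniformly consistently when $q$ is bounded and $\sqrt q$ is regular. Unbounded errors with $\beta\ge1/2$ fall between these two results. In this setting, $q$ determines both the information in the data and, through $M_0$, how concentrated $f_0$ may be.

We prove that the accuracy $\sqrt{M_0/n}$ is attainable for *some* error of order $\beta$ exactly in the following cases.

| Condition on the error | Range of $\beta$ |
|---|---|
| compact support | $\beta<1/2$ |
| moments of all orders | $\beta\le 2/3$ |
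| a finite moment of order $p>0$ | $\beta<(2p+1)/(3p+1)$ |
| none | $\beta\le1$ |

The first row is in line with the works above. To our knowledge, the other three are new. They concern the most favourable errors: for gamma errors the threshold remains $1/2$, although our examples with $1/2\le\beta<1$ have almost the same characteristic function. The support condition on $f_0$ holds for the piecewise constant classes of [10], but is not imposed in the general results of that paper. We show that it cannot be dropped from the second and third rows.

We use the following notation. We set $f^\star(t)=\int e^{itx}f(x)\,\mathrm dx$, $d_1(f,g)=\int_0^1|f-g|$ and $d_\infty(F,G)=\sup_{[0,1]}|F-G|$. The triangle function is $\Lambda(x)=(1-|x|)_+$. The convolution of two densities is lower semicontinuous, so its supremum and essential supremum agree. The positive constants $c,C$ may change from line to line and depend on $q$, but not on $n$ or $f_0$. Since $M_0\ge \mathbb P(|\varepsilon|\le a)/(2a+1)$ for all $a>0$, we always have $M_0\ge c$.

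Section 2 contains definitions and elementary results. The main results are in Section 3, the construction is in Section 4, and the proofs are in Section 5.

## 2. Preliminaries

### 2.1. Assumption on the error density

We say that $q$ is *of order* $\beta>0$ when it satisfies the following condition.

**Assumption 1.** There is $\kappa\ge1$ such that for all $t\in\mathbb R$,

$$\kappa^{-1}(1+|t|)^{-\beta}\le|q^\star(t)|\le\kappa(1+|t|)^{-\beta}. \tag{2}$$

Our lower bounds on the risk use only the right-hand inequality. We will need two examples. The first is the gamma density $\gamma_\beta(x)=x^{\beta-1}e^{-x}\mathbb 1_{x>0}/\Gamma(\beta)$, for which $\gamma_\beta^\star(t)=(1-it)^{-\beta}$. The second, defined for $\beta\le1$, is

$$\zeta_\beta(x)=\beta\int_0^1a^{\beta-2}\Lambda(x/a)\,\mathrm da .$$

It is supported on $[-1,1]$. It is of order $\beta$ because $\zeta_\beta^\star(t)=\beta|t|^{-\beta}\int_0^{|t|}s^{\beta-1}\Lambda^\star(s)\,\mathrm ds$ and $\Lambda^\star(s)=4\sin^2(s/2)/s^2$.

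### 2.2. Estimation of the distribution function

We call $q$ a *root-$n$ error* if there are a constant $C$ and estimators $\widehat F$ such that, for all $n\geq 1$ and all densities $f_0$ on $[0,1]$,

$$\mathbb E\big[d_\infty(F_0,\widehat F)\big]\le C\sqrt{M_0/n}. \tag{3}$$

The next statement is a version in expectation of [10, Proposition 8] for single intervals. We include a proof for completeness.

**Proposition 1.** *Every density of order $\beta<1/2$ is a root-$n$ error.*

### 2.3. Estimation of the density

The following condition on a collection $\mathcal F$ of non-negative integrable functions on $[0,1]$ is Assumption 2 of [10].

**Assumption 2.** There are positive integers $(d_f)_{f\in\mathcal F}$ such that $\{f>g\}$ is a union of at most $\min\{d_f,d_g\}$ intervals for all $f,g\in\mathcal F$. There is also a countable set $\overline{\mathcal F}\subset\mathcal F$ such that each $f\in\mathcal F$ is a $d_1$-limit of elements $g\in\overline{\mathcal F}$ with $d_g\le d_f$.

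For instance, the set $\mathcal F_r$ of densities on $[0,1]$ that are piecewise constant on at most $r$ intervals satisfies it with $d_f=2r$. The combinatorial method of [5], in the form of [10, Lemma 2], gives the following result.

**Proposition 2.** *Let $\mathcal F$ satisfy Assumption 2. From any estimator $\widehat F$ one can build $\hat f\in\mathcal F$ such that*

$$d_1(f_0,\hat f)\le\inf_{f\in\mathcal F}\big\{5d_1(f_0,f)+8d_f\,d_\infty(F_0,\widehat F)\big\}+2/n .$$

### 2.4. Two obstructions

Our lower bounds concern the minimax risks

$$K_n(q)=\inf_{\widehat F}\sup_{f_0:\,M_0\le2}\mathbb E\big[d_\infty(F_0,\widehat F)\big],\qquad R_n(q)=\inf_{\hat f}\sup_{f_0\in\mathcal F_2:\,M_0\le2}\mathbb E\big[d_1(f_0,\hat f)\big].$$

Both are $O(n^{-1/2})$ when $q$ is a root-$n$ error.

**Proposition 3.**

(a) *If $q$ is compactly supported and of order $\beta\ge1/2$, or if $q=\gamma_\beta$ with $\beta\in[1/2,1]$, then $\sqrt n\,K_n(q)\to\infty$.*

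(b) *If $q$ is bounded, and in particular if it is of order $\beta>1$, then $K_n(q)$ and $R_n(q)$ are bounded away from zero.*

Part (b) is a variant of [10, Proposition 4] that needs no regularity of $\sqrt q$.

## 3. Main results

### 3.1. The thresholds

For $p>0$, we set

$$\beta_p=\frac{2p+1}{3p+1}\in(2/3,1).$$

**Theorem 4.** *Let $\beta>0$ and $p>0$. There exists a root-$n$ error of order $\beta$*

(i) *with compact support if and only if $\beta<1/2$;*

(ii) *with moments of all orders if and only if $\beta\le2/3$;*

(iii) *with $\mathbb E|\varepsilon|^p<\infty$ if and only if $\beta<\beta_p$;*

(iv) *without further condition if and only if $\beta\le1$.*

*When $1/2\le\beta<1$, the densities in* (ii)–(iv) *can be chosen with $\|q^\star/\gamma_\beta^\star-1\|_\infty$ arbitrarily small. When $1/2<\beta<2/3$, they can moreover be chosen with $\mathbb E e^{c|\varepsilon|}<\infty$ for some $c>0$.*

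The threshold is thus $3/4$ for errors with a mean and $5/7$ for errors with a variance. Proposition 2 transfers the positive part of the theorem to density estimation.

**Corollary 1.** *Let $q$ be one of the root-$n$ errors given by Theorem 4, and let $\mathcal F$ satisfy Assumption 2. There is an estimator $\hat f$ such that, for every density $f_0$ on $[0,1]$,*

$$\mathbb E\big[d_1(f_0,\hat f)\big]\le\inf_{f\in\mathcal F}\Big\{5d_1(f_0,f)+Cd_f\sqrt{M_0/n}\Big\}.$$

The stochastic term in [10, Theorem 6] is of order $d_f^{1/2+\beta}\sqrt{M_0\log(nd_f)/n}$. For these errors with $\beta\ge1/2$ and for densities on $[0,1]$, that bound therefore remains true, and even without its logarithm.

### 3.2. Above the threshold

**Theorem 5.** *Let $p>0$, $\beta\in[\beta_p,1)$ and*

$$\rho=\frac{(2p+1)(1-\beta)}{2p+1-(p+1)\beta}\in(0,1/2].$$

(a) *Every $q$ satisfying $\mathbb E|\varepsilon|^p<\infty$ and the right-hand inequality in* (2) *is such that*

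$$n^\rho K_n(q)\to\infty\quad\text{and}\quad n^\rho R_n(q)\to\infty .$$

(b) *There are a density $q$ of order $\beta$ with $\mathbb E|\varepsilon|^p<\infty$ and estimators $\widehat F$ such that, for all $n\ge2$ and all densities $f_0$ on $[0,1]$,*

$$\mathbb E\big[d_\infty(F_0,\widehat F)\big]\le CM_0(\log n)^{9/4}n^{-\rho}.$$

By Proposition 2, the bound in (b), multiplied by $r$, also holds for the $\mathbb L^1$ risk on $\mathcal F_r$. Hence $\rho$ is the best exponent in both problems, for every fixed $r\ge2$.

When $\beta>\beta_p$, we have $\rho<1/2$. The oracle inequality of [10] then fails by a power of $n$ for every error of order $\beta$ with a finite $p$-th moment, already for densities with two pieces.

### 3.3. The role of the support

The next proposition is the only place where $f_0$ may charge the complement of $[0,1]$.

**Proposition 6.** *Let $q$ be of order $\beta\ge(p+1)/(2p+1)$, with $\mathbb E|\varepsilon|^p<\infty$. Define $K_n'(q)$ like $K_n(q)$, with the supremum over all densities $f_0$ on $\mathbb R$ such that $M_0\le2$. Then $\sqrt n\,K_n'(q)\to\infty$.*

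Since $(p+1)/(2p+1)<\beta_p$, the support condition is needed in Theorem 4 (iii). Letting $p\to\infty$ shows that without it, errors with moments of all orders cannot go beyond $\beta=1/2$. We do not know whether the bound $(p+1)/(2p+1)$ is sharp.

## 4. Construction of the errors and estimation procedure

### 4.1. Reduction to local probabilities

Let $V$ be uniform on $[0,1)$ and independent of $X$. For $j\ge0$ and $0\le k\le2^j$, we set

$$\alpha_{j,k}=\mathbb P\big(\lfloor2^jX+V\rfloor=k\big)=\mathbb E\big[\Lambda(2^jX-k)\big].$$

Let $\mathcal K_0=\{0\}$, and for $j\ge1$ let $\mathcal K_j$ be the set of odd integers in $(0,2^j)$. Up to normalization, the $\alpha_{j,k}$ with $k\in\mathcal K_j$ are the Haar coefficients of $F_0$. As in [10], we add median of means estimators (see [4]) over dyadic scales.

**Lemma 1.** *Let $0\le J\le n-2$. Suppose that for $j\le J$ and $k\in\mathcal K_j$ we are given functions $\Phi_{j,k}$ such that $\Phi_{j,k}(Y)$ has mean $\alpha_{j,k}$ and variance at most $\sigma_j^2$. There is an estimator $\widehat F_J$, which does not use the $\sigma_j$, such that*

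$$\mathbb E\big[d_\infty(F_0,\widehat F_J)\big]\le2\max_{0\le k\le 2^J}\alpha_{J,k}+5\sum_{j=0}^J\sigma_j\sqrt{2(j+2)/n}.$$

### 4.2. The error densities

Since $X\in[0,1]$, an observation reveals which of several well separated components of $q$ produced it. We may therefore design one component for each scale, and the model becomes a form of heteroscedastic deconvolution [3]. Our components are random combs, decoded by correlation. This device is familiar from coded aperture imaging [6] and is close to the subset mechanisms used in local privacy [16].

An informal computation explains the parameters. At scale $h$, a bound on $M_0$ allows $f_0$ to have a peak of mass $h^{1-\beta}$. Spread a mass $w$ over $N$ combs of unit length, whose teeth have width $h$ and cover a fraction $\theta$ of each comb. At frequency $1/h$, the Fourier transform is about $w\sqrt{h/(N\theta)}$, while the peak is measured with variance about $(h^{1-\beta}+\theta)/w$. This suggests taking $\theta=h^{1-\beta}$ and $w=\sqrt{Nh^\beta}$. The moment condition requires $w\lesssim N^{-p}$, and the variance can then tend to zero precisely when $\beta<\beta_p$.

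**Step 1.** We select the combs by means of the following lemma.

**Lemma 2.** *Let $j\ge1$, $L=2^j$, $1\le N\le L$ and $\theta\in(0,1)$ satisfy $NL\theta^2\ge j$. There are $\xi_{\ell,u}\in\{0,1\}$, for $0\le\ell<N$ and $0\le u<L$, such that*

$$\sup_{s\in\mathbb R}\Big|\sum_{\ell,u}(\xi_{\ell,u}-\theta)e^{is(3L\ell+u)}\Big|\le17\sqrt{NL\theta j}, \tag{4}$$

*and such that $A(d)=(NL\theta)^{-1}\sum_{\ell,u}\xi_{\ell,u}\xi_{\ell,u+d}$, with second indices read modulo $L$, satisfies*

$$|A(d)-\theta|\le12\sqrt{j/(NL)}\quad\text{for all }d\not\equiv0 \pmod L. \tag{5}$$

Fix $\beta\in[1/2,1)$ and a sequence of positive integers $(N_j)$. We set

$$\theta_j=2^{-j(1-\beta)},\qquad w_j=\big(N_j2^{-j\beta}/j\big)^{1/2},$$

and we require that

$$j2^{-j(2\beta-1)}\le N_j\le2^j\ \text{ for all large }j,\qquad\sum_jw_j<\infty. \tag{6}$$

Choose $j_0\ge1$ such that the bounds on $N_j$ and the inequality $\theta_j\le34^{-2}$ hold for $j\ge j_0$. For these $j$, Lemma 2 applies with $N=N_j$ and $\theta=\theta_j$. We denote the resulting objects by $\xi^j_{\ell,u}$ and $A_j$. For $0\le j<j_0$, we reset $N_j=0$.

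**Step 2.** We place the combs on the negative half-line. For $j\ge0$ and $0\le\ell\le N_j$, let

$$a_{j,\ell}=3\ell-3\sum_{m=0}^j(N_m+1),\qquad E_{j,\ell,u}=a_{j,\ell}+2^{-j}[u,u+1).$$

The $a_{j,\ell}$ are distinct negative multiples of $3$. We define a single tooth $s_j$ for $j\ge0$, and a group of combs $v_j$ for $j\ge j_0$:

$$s_j=2^{j(1-\beta)}\mathbb 1_{E_{j,N_j,0}},\qquad v_j=\frac{w_j}{N_j\theta_j}\sum_{\ell<N_j}\sum_{u<2^j}\xi^j_{\ell,u}\mathbb 1_{E_{j,\ell,u}}.$$

With $v=\sum_{j\ge0}s_j+\sum_{j\ge j_0}v_j$ and a small $\eta>0$, the error density is

$$q=\Big(1-\eta\int v\Big)\gamma_\beta+\eta v. \tag{7}$$

**Step 3.** We define the functions $\Phi_{j,k}$. The windows $W_{j,\ell}=[a_{j,\ell},a_{j,\ell}+2)$ are disjoint. When $Y\in W_{j,\ell}$, we write $D=\lfloor2^j(Y-a_{j,\ell})\rfloor$. For $j<j_0$, we set

$$\Phi_{j,k}(Y)=\eta^{-1}2^{j\beta}\,\mathbb 1\{Y\in W_{j,0},\,D=k\}.$$

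For $j\ge j_0$, let $e_j(d)=A_j(d)-\theta_j$ if $d\not\equiv0\pmod{2^j}$, and $e_j(d)=0$ otherwise. We set

$$T_{j,k}=\frac1{\eta w_j}\sum_{\ell<N_j}\mathbb 1\{Y\in W_{j,\ell}\}\,\xi^j_{\ell,D-k},\qquad S_{j,k}=\frac{2^{j\beta}}\eta\,\mathbb 1\{Y\in W_{j,N_j}\}\,e_j(D-k),$$

and

$$\Phi_{j,k}(Y)=\frac{T_{j,k}-S_{j,k}-\theta_j}{A_j(0)-\theta_j}.$$

The statistic $T_{j,k}$ correlates the observation with the comb. The statistic $S_{j,k}$ uses the single tooth to cancel the bias due to the fluctuations of $A_j$.

**Proposition 7.** *Assume* (6). *For $\eta$ small enough,* (7) *is a density of order $\beta$, and $\|q^\star/\gamma_\beta^\star-1\|_\infty\to0$ as $\eta\to0$. For each such $\eta$, all $J\le n-2$ and all densities $f_0$ on $[0,1]$,*

$$\mathbb E\big[d_\infty(F_0,\widehat F_J)\big]\le C\min\{1,M_0\theta_J\}+C\sqrt{\frac{M_0}n}\bigg(1+\sum_{j=j_0}^J\sqrt{\frac{j\theta_j}{w_j}}\bigg). \tag{8}$$

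The endpoint $\beta=1$ needs a different construction, given in Section 5.10.

## 5. Proofs

We always take $J$ of order $\log n$, so $J\le n-2$ except for finitely many $n$. For those, the estimator $\widehat F=0$ suffices after increasing the constants, because $M_0\ge c$.

### 5.1. Proof of Lemma 1

Let $G_j$ be the function on $[0,1)$ obtained by averaging $F_0$ over each dyadic interval of length $h=2^{-j}$. Then $G_0=\mathbb E[1-X]=\alpha_{0,0}$. For $j\ge1$ and $k\in\mathcal K_j$, Fubini's theorem gives

$$\frac1h\int_{kh}^{(k+1)h}F_0-\frac1h\int_{(k-1)h}^{kh}F_0=\alpha_{j,k}.$$

Hence

$$G_j-G_{j-1}=\frac12\sum_{k\in\mathcal K_j}\alpha_{j,k}\big(\mathbb 1_{[kh,(k+1)h)}-\mathbb 1_{[(k-1)h,kh)}\big).$$

On $2^{-J}[k,k+1)$, the difference $|F_0-G_J|$ is at most the probability that $X$ lies in this interval, which is at most $\alpha_{J,k}+\alpha_{J,k+1}$.

At level $j$, form $r=j+2$ disjoint blocks of $\lfloor n/r\rfloor\ge n/(2r)$ observations. Let $\hat\alpha_{j,k}$ be a median of the block means of $\Phi_{j,k}$. For $s\ge4$, a block mean deviates from $\alpha_{j,k}$ by more than $s\sigma_j\sqrt{2r/n}$ with probability at most $s^{-2}$. If the median does so, then at least $r/2$ blocks do. Therefore

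$$\mathbb P\Big(\max_{k\in\mathcal K_j}|\hat\alpha_{j,k}-\alpha_{j,k}|>s\sigma_j\sqrt{2r/n}\Big)\le2^j(2/s)^{j+2}\le4/s^2,$$

and the maximum has expectation at most $5\sigma_j\sqrt{2r/n}$. It remains to define $\widehat F_J$ by substituting the $\hat\alpha_{j,k}$ in the expansion of $G_J$, with $\widehat F_J(1)=1$. ∎

### 5.2. Proof of Proposition 1

Let $h=2^{-j}$ and $\psi=\Lambda(2^j\cdot-k)$, so that $|\psi^\star(t)|\le h\min\{1,4(th)^{-2}\}$. The function $\psi^\star(t)/q^\star(-t)$ is Hermitian, integrable and square integrable. Its inverse Fourier transform $\Phi_{j,k}$ is real and satisfies $\mathbb E[\Phi_{j,k}(x+\varepsilon)]=\psi(x)$ for all $x$. By Plancherel's identity,

$$\alpha_{j,k}^2\le\mathbb E\big[\Phi_{j,k}(Y)^2\big]\le M_0\int\Phi_{j,k}^2\le CM_02^{-j(1-2\beta)}$$

for all $0\le k\le 2^j$. We apply Lemma 1 with $J=\lceil(\log_2n)/(1-2\beta)\rceil$. ∎

### 5.3. Proof of Proposition 2

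For a finite union $I$ of subintervals of $[0,1]$ with rational endpoints, let $\hat\nu(I)$ be the sum of the increments of $\widehat F$ over the components of $I$. Let $U(f)$ be the supremum of $|\int_If-\hat\nu(I)|$ over such sets with at most $d_f$ components. Then

$$U(f)\le d_1(f_0,f)+2d_f\,d_\infty(F_0,\widehat F).$$

Choose $\hat f\in\overline{\mathcal F}$ minimizing $U$ over $\overline{\mathcal F}$ up to $1/n$. For $f\in\overline{\mathcal F}$, one of the sets $\{f>\hat f\}$ and $\{\hat f>f\}$ carries at least half of $d_1(f,\hat f)$. Approximating its endpoints by rationals gives

$$d_1(f,\hat f)\le2U(f)+2U(\hat f)\le4U(f)+2/n .$$

The triangle inequality proves the bound for $f\in\overline{\mathcal F}$, and Assumption 2 extends it to $\mathcal F$. ∎

### 5.4. Proof of Proposition 3

For two densities $f_1,f_2$, we write $g_i=f_i*q$ and $H^2=\int(\sqrt{g_1}-\sqrt{g_2})^2$. If $nH^2\le1/4$, the maximal risk over $\{f_1,f_2\}$ of any estimator, for any distance, is at least one quarter of the distance between them. This is Le Cam's two-point bound, see [15, Chapter 2]. We also have, for any Borel set $B$,

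$$H^2\le\int_B\frac{(g_1-g_2)^2}{g_1+g_2}+\int_{B^c}|g_1-g_2|. \tag{9}$$

We set $\bar q=\mathbb 1_{[0,1]}*q$, that is, $\bar q(y)=\mathbb P(y-1\le\varepsilon\le y)$.

(a) Fix $m\ge1$ and let $\Psi(x)=\sum_{j=2}^{m+1}\Lambda(2^j(x-1/2))$. This function is supported on $[1/4,3/4]$, with $\Psi(1/2)=m$ and $\int\Psi\le1$. Moreover,

$$|(\Psi')^\star(t)|\le4\sum_{j=2}^{m+1}\min\{2^{-j}|t|,2^j/|t|\}\le C\min\{1,2^m/|t|\}.$$

As $\beta\ge1/2$, Plancherel's identity gives $\int(\Psi'*q)^2\le Cm$. We claim that

$$\int(\Psi'*q)^2/\bar q\le Cm. \tag{10}$$

If the law of $\varepsilon$ has compact support $S$, then $\Psi'*q$ vanishes outside $S+[1/4,3/4]$. On this compact set $\bar q$ is continuous and positive, which proves (10).

If $q=\gamma_\beta$, then $\Psi'*q$ vanishes on $(-\infty,1/4]$, and $\bar q\ge c$ on $[1/4,2]$. On $[1,\infty)$, $q$ decreases and $|q'|\le2q$. Thus $|\Psi'*q(y)|\le2q(y-3/4)\le8\bar q(y)$ for $y\ge2$, and (10) holds again.

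Take $f_{1},f_2=\mathbb 1_{[0,1]}\pm c\Psi'/\sqrt{nm}$. For $n$ large, these are densities bounded by $2$. By (9) and (10), $nH^2\le1/4$ for a suitable $c$ independent of $m$. Their distribution functions differ by $2c\sqrt{m/n}$ at $1/2$. Hence $\liminf\sqrt n\,K_n(q)\ge c\sqrt m/2$, and $m$ is arbitrary.

(b) We use the pair from the proof of [10, Proposition 4]. For $h\le1/4$ and $\delta\le1/2$, let

$$f_1=(1-\delta)\mathbb 1_{[0,1]}+\frac\delta h\mathbb 1_{[0,h]},\qquad f_2=(1-\delta)\mathbb 1_{[0,1]}+\frac\delta{2h}\mathbb 1_{[0,2h]}. \tag{11}$$

These densities belong to $\mathcal F_2$ and satisfy $d_1(f_1,f_2)=\delta$. Their distribution functions are at distance $\delta/2$. With $\delta=\min\{1/2,1/\|q\|_\infty\}$, we have $\|g_i\|_\infty\le2$. Finally,

$$H^2\le\int|g_1-g_2|\le\frac\delta2\int|q(x)-q(x-h)|\,\mathrm dx,$$

which is at most $1/(4n)$ for $h$ small enough. ∎

### 5.5. Proof of Theorem 5 (a)

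Esseen's inequality (see [12, Chapter 1]) and (2) give, for all $h>0$ and some $C_1\ge2$,

$$\sup_x\mathbb P(x\le\varepsilon\le x+h)\le Ch\int_{|t|\le1/h}|q^\star(t)|\,\mathrm dt\le C_1h^\beta .$$

We take the pair (11) with $\delta=h^{1-\beta}/C_1$. Then $\|g_i\|_\infty\le1+C_1\delta h^{\beta-1}=2$.

The difference $\Delta=f_1-f_2$ satisfies $|\Delta^\star(t)|\le2\delta\min\{|t|h,(|t|h)^{-1}\}$. By Plancherel's identity and the change of variable $s=th$,

$$\int(\Delta*q)^2\le C\delta^2h^{2\beta-1}\int\min\{s^2,s^{-2}\}|s|^{-2\beta}\,\mathrm ds\le C\delta h^\beta. \tag{12}$$

So far we have used only $\beta<1$ and the right-hand inequality in (2).

**Claim 1.** For all $x\in[0,1/2]$, $\lambda>0$ and $N\ge1$,

$$\mathbb P\big(\bar q(x+\varepsilon)<\lambda\big)\le6N\lambda+\mathbb P(|\varepsilon|>N).$$

*Proof.* Let $Q$ be the distribution function of $\varepsilon$. If $\varepsilon\in[k/2,(k+1)/2)$ with $k\in\mathbb Z$, then

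$$\bar q(x+\varepsilon)\ge Q(\varepsilon)-Q(\varepsilon-1/2)\ge Q(\varepsilon)-Q(k/2)\ge0 .$$

Since $Q(\varepsilon)$ is uniform on $[0,1]$, each $k$ contributes at most $\lambda$ to the probability. At most $4N+2\le6N$ of these intervals meet $[-N,N]$. ∎

We apply (9) with $B=\{\bar q\ge\lambda\}$. On $B$ we have $g_1+g_2\ge\bar q\ge\lambda$, while

$$\int_{B^c}|\Delta*q|\le\int|\Delta(x)|\,\mathbb P\big(\bar q(x+\varepsilon)<\lambda\big)\,\mathrm dx .$$

The function $\Delta$ is supported on $[0,1/2]$ and $\int|\Delta|=\delta$. With $\lambda=\sqrt{h^\beta/N}$, Claim 1 and (12) give

$$H^2\le C\delta\Big(\sqrt{Nh^\beta}+\mathbb P(|\varepsilon|>N)\Big). \tag{13}$$

Let $b=p\beta/(2p+1)$, so that $\rho=(1-\beta)/(1-\beta+b)$. Take $N=\tau h^{-\beta/(2p+1)}$ with $\tau>0$ fixed. Since $\mathbb P(|\varepsilon|>N)=o(N^{-p})$, the bracket in (13) equals $(\sqrt\tau+o(1))h^b$ as $h\to0$. As $\tau$ is arbitrary, $H^2=o(h^{1-\beta+b})$.

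Now let $h=an^{-1/(1-\beta+b)}$ with $a>0$ fixed. Then $nH^2\to0$. Both minimax risks are therefore eventually at least $\delta/8=a^{1-\beta}n^{-\rho}/(8C_1)$, and $a$ is arbitrary. ∎

### 5.6. Proof of Proposition 6

Only the right-hand inequality in (2) is used, so we may assume $\beta=(p+1)/(2p+1)$. Replace the densities $f_i$ of Section 5.5 by

$$f_i/2+(12N)^{-1}\mathbb 1_{[-3N,3N]}.$$

For $N$ large, the new $g_i$ are bounded by $2$ and are at least $1/(24N)$ on $B=[-2N,2N]$. By (9) and (12),

$$H^2\le C\delta\big(Nh^\beta+\mathbb P(|\varepsilon|>N)\big).$$

Taking $N=\tau h^{-\beta/(p+1)}$ gives, as above, $H^2=o(\delta h^{p\beta/(p+1)})=o(\delta^2)$. The distribution functions are at distance $\delta/4$. We choose $h$ so that $\delta=a/\sqrt n$, with $a$ arbitrarily large. ∎

### 5.7. Proof of Lemma 2

Let the $\xi_{\ell,u}$ be independent Bernoulli variables with parameter $\theta$. By Bernstein's inequality, a sum of independent centred variables bounded by $1$, whose total variance is at most some $\nu\ge j$, exceeds $6\sqrt{\nu j}$ in absolute value with probability at most $2e^{-6j}$.

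For (4), we argue as for the Salem–Zygmund inequality [13]. The sum is a trigonometric polynomial $P$ of degree at most $3L^2$, so $\|P'\|_\infty\le3L^2\|P\|_\infty$. Thus $\|P\|_\infty$ is at most twice the maximum of $|P|$ over $20L^2$ equispaced points of the circle. We apply the deviation bound to the real and imaginary parts at these points, with $\nu=NL\theta$.

For (5), fix $d\not\equiv0$. As $L$ is a power of $2$, the orbits of $u\mapsto u+d$ have even length. Colouring each orbit alternately splits the indices $u$ into two classes, within each of which the pairs $\{u,u+d\}$ are disjoint. Hence $\sum_{\ell,u}(\xi_{\ell,u}\xi_{\ell,u+d}-\theta^2)$ splits into two sums of independent variables. We apply the deviation bound to each, with $\nu=NL\theta^2$.

We have used at most $42L^2$ deviation bounds, and $84\cdot4^je^{-6j}<1$. They all hold for some realization, which satisfies (4) and (5). ∎

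### 5.8. Proof of Proposition 7

For $j\ge j_0$ we have $N_j2^j\theta_j^2\ge j$. Inequality (4) at $s=0$ gives $|A_j(0)-1|\le17\sqrt{\theta_j}\le1/2$, and so $A_j(0)-\theta_j\ge1/4$. Inequality (5) gives $A_j(d)\le13\theta_j$ for $d\not\equiv0$. Since $\int s_j=2^{-j\beta}$ and $\int v_j=w_jA_j(0)$, the function $v$ is integrable.

**Claim 2.** For all $t$, $|v^\star(t)|\le C(1+|t|)^{-\beta}$.

*Proof.* Let $m_j(t)=2^{-j\beta}\min\{1,2^{j+1}/|t|\}$. Then $|s_j^\star|\le m_j$. In $v_j$, write $\xi^j_{\ell,u}=\theta_j+(\xi^j_{\ell,u}-\theta_j)$. The first part is $w_j$ times an average of uniform densities on unit intervals. Its Fourier transform is at most $w_j\min\{1,2/|t|\}$ in modulus. By (4) at $s=2^{-j}t$, that of the second part is at most

$$\frac{w_j}{N_j2^j\theta_j}\cdot17\sqrt{N_j2^j\theta_jj}\cdot\min\{1,2^{j+1}/|t|\}=17m_j(t).$$

Finally $\sum_jw_j<\infty$, and $\sum_jm_j(t)\le C(1+|t|)^{-\beta}$ because $0<\beta<1$. ∎

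The function $v$ does not depend on $\eta$. Claim 2 therefore gives $\|q^\star/\gamma_\beta^\star-1\|_\infty=O(\eta)$. For $\eta$ small, $q$ is a density of order $\beta$ and $q\ge\gamma_\beta/2$.

Let $\omega(h)=\sup_x\mathbb P(x\le X\le x+h)$. As $\gamma_\beta$ decreases on $(0,\infty)$, evaluating $f_0*q$ at $x+h$ shows that

$$M_0\ge\gamma_\beta(h)\,\omega(h)/2. \tag{14}$$

Conditioning on $V$, we obtain $\alpha_{j,k}\le\omega(2^{-j})\le CM_0\theta_j$ for all $j,k$. This gives the first term of (8).

**Claim 3.** For $k\in\mathcal K_j$, the variable $\Phi_{j,k}(Y)$ has mean $\alpha_{j,k}$. Its variance is at most $CM_0$ if $j<j_0$, and at most $CM_0\theta_j/w_j$ if $j\ge j_0$.

*Proof.* Almost surely, $Y\in W_{j,\ell}$ if and only if $\varepsilon\in[a_{j,\ell},a_{j,\ell}+1)$. Given that $\varepsilon$ lies in a tooth $E_{j,\ell,u}$, it is uniform on this tooth, so $D-u$ has law $(\alpha_{j,x})_{0\le x\le2^j}$. The single tooth of level $j$ has probability $\eta2^{-j\beta}$. This proves the claim for the finitely many $j<j_0$.

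Let $j\ge j_0$. For $\ell<N_j$, the set $E_{j,\ell,u}$ has probability $\eta w_j\xi^j_{\ell,u}/(N_j2^j\theta_j)$. Therefore

$$\mathbb E[T_{j,k}]=\sum_x\alpha_{j,x}A_j(x-k),\qquad\mathbb E[S_{j,k}]=\sum_x\alpha_{j,x}e_j(x-k).$$

Since $0<k<2^j$, we have $x\equiv k\pmod{2^j}$ only for $x=k$. Thus

$$\mathbb E[T_{j,k}-S_{j,k}]=\theta_j+(A_j(0)-\theta_j)\alpha_{j,k},$$

which proves unbiasedness. The variable $\eta w_jT_{j,k}$ takes its values in $\{0,1\}$, so

$$\mathbb E[T_{j,k}^2]=\frac{\mathbb E[T_{j,k}]}{\eta w_j}\le\frac{2\alpha_{j,k}+13\theta_j}{\eta w_j}\le CM_0\frac{\theta_j}{w_j}.$$

By (5), and because $jw_j/N_j=(j2^{-j\beta}/N_j)^{1/2}$ is bounded,

$$\mathbb E[S_{j,k}^2]\le\frac{2^{j\beta}}\eta\cdot\frac{144j}{N_j2^j}=\frac{144j\theta_j}{\eta N_j}\le C\frac{\theta_j}{w_j}.$$

The variance bound follows from $A_j(0)-\theta_j\ge1/4$ and $M_0\ge c$. ∎

Lemma 1 now yields (8). ∎

### 5.9. Proof of Theorem 5 (b)

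We consider any $\beta\in[1/2,1)$, as this will be needed below. We keep the notation $b=p\beta/(2p+1)$ and choose

$$N_j=\big\lceil(2^{j\beta}/j^2)^{1/(2p+1)}\big\rceil .$$

Then $cj^{-3/2}\le w_jN_j^p\le Cj^{-3/2}$, and (6) holds. The ratio $N_{j+1}/N_j$ tends to a limit larger than $1$. Hence the components of level $j\ge j_0$ lie in $[-CN_j,0]$. Their mass is at most $Cw_j$, so $\mathbb E|\varepsilon|^p<\infty$. Moreover $1/w_j\le Cj^{3/2}2^{jb}$, and therefore

$$\sqrt{j\theta_j/w_j}\le Cj^{5/4}\,2^{j(b-1+\beta)/2}. \tag{15}$$

The inequality $b\ge1-\beta$ is equivalent to $\beta\ge\beta_p$. In that case, the right-hand side of (8) is at most

$$CM_0\big(2^{-J(1-\beta)}+J^{9/4}2^{J(b-1+\beta)/2}n^{-1/2}\big).$$

We conclude by taking $J=\lceil(\log_2n)/(1-\beta+b)\rceil$. ∎

### 5.10. Proof of Theorem 4

*Necessity.* Proposition 3 covers (i) and (iv). If $\beta\ge\beta_p$, the right-hand inequality in (2) also holds with the exponent $\beta_p$, for which $\rho=1/2$. Theorem 5 (a) then covers (iii). Letting $p\to\infty$ gives (ii).

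*Sufficiency for $\beta<1$.* When $\beta<1/2$, we take $q=\zeta_\beta$ and apply Proposition 1. When $\beta\ge1/2$, we use (8) with $J=\lceil(\log_2n)/(1-\beta)\rceil$. Its first term is at most $C\sqrt{M_0\theta_J}\le C\sqrt{M_0/n}$. Hence (7) is a root-$n$ error as soon as (6) holds and

$$\sum_{j\ge j_0}\sqrt{j\theta_j/w_j}=\sum_{j\ge j_0}j^{3/4}N_j^{-1/4}2^{j(3\beta-2)/4}<\infty .$$

We use three choices of $(N_j)$.

- If $1/2\le\beta<\beta_p$, we take the sequence of Section 5.9. The series converges by (15). This proves (iii), and also (iv) for $\beta<1$ since $\beta_p\to1$ as $p\to0$.
- If $1/2\le\beta\le2/3$, we take $N_j=j^8$. The terms of the series are at most $j^{-5/4}$. Level $j$ lies in $[-Cj^9,0]$ and has mass at most $Cj^{7/2}2^{-j\beta/2}$. All moments are finite, which proves (ii).
- If $1/2<\beta<2/3$, we may take $N_j=1$. Level $j$ lies in $[-Cj,0]$ and has mass at most $C2^{-j\beta/2}$, so $\varepsilon$ has an exponential moment.

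The assertion on $q^\star/\gamma_\beta^\star$ is part of Proposition 7.

*Sufficiency for $\beta=1$.* For $j\ge1$, let $L_j=2^{256^j}$ and $h_j=1/L_j$. For $N_j$ large enough, there are $u_{j,\ell}\in\{0,\dots,L_j-1\}$, for $0\le \ell<N_j$, such that

$$\sup_{s\in\mathbb R}\bigg|\frac1{N_j}\sum_{\ell<N_j}e^{3isL_j\ell}\Big(e^{isu_{j,\ell}}-\frac1{L_j}\sum_{u<L_j}e^{isu}\Big)\bigg|\le h_j .$$

Indeed, for independent uniform choices, Hoeffding's inequality and the discretization of Section 5.7 bound the probability of failure by $CN_jL_j\exp(-cN_jh_j^2)$.

We now set $a_{j,\ell}=3\ell-3(N_1+\dots+N_j)$. Let $v_j$ be the uniform density on the union over $\ell<N_j$ of the intervals $a_{j,\ell}+h_j[u_{j,\ell},u_{j,\ell}+1)$. As in Claim 2,

$$|v_j^\star(t)|\le\min\{1,2/|t|\}+h_j\min\{1,2/(|t|h_j)\}\le C/(1+|t|),$$

uniformly in $j$. For $\eta\le 1/2$ small enough, the density

$$q=(1-\eta)\zeta_1+\eta\sum_{j\ge1}2^{-j}v_j$$

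is therefore of order $1$. On $(0,1]$, the function $\zeta_1(x)=\log(1/x)-1+x$ decreases. The argument for (14) gives

$$\omega(h_j)\le\min\{1,CM_0256^{-j}\}. \tag{16}$$

Let $P_j$ be the law of $X+h_jV$. Whenever an observation $Y_m$ falls in a window $[a_{j,\ell},a_{j,\ell}+2)$, we record the point $Y_m-a_{j,\ell}-h_ju_{j,\ell}$ at level $j$. Let $\widehat P_j$ be the measure giving mass $2^j/(\eta n)$ to each point recorded at this level. It is an unbiased estimator of $P_j$.

**Claim 4.** For $\tau\in(0,1]$, with the supremum running over intervals,

$$\mathbb E\Big[\sup_{I:\,P_j(I)\le\tau}|\widehat P_j(I)-P_j(I)|\Big]\le C2^j\big(\tau^{1/4}n^{-1/2}+n^{-3/4}\big).$$

*Proof.* Since $P_j$ has no atom, we can split $\mathbb R$ into $\lfloor1/\tau\rfloor$ intervals $B$ with $\tau\le P_j(B)\le2\tau$. Each $I$ meets at most three of them. The supremum is thus at most $6\max_BZ_B$, where

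$$Z_B=\sup_x\big|(\widehat P_j-P_j)(B\cap(-\infty,x])\big|.$$

The number $n_B$ of recorded points in $B$ is binomial with mean at most $2n\tau$. After symmetrization and conditioning on the data, $Z_B$ becomes $2^j/(\eta n)$ times the maximal modulus of a simple random walk with $n_B$ steps. By Lévy's inequality,

$$\mathbb E[Z_B^4]\le C(2^j/n)^4\,\mathbb E[n_B^2]\le C(2^j/n)^4(n^2\tau^2+n\tau).$$

We sum over $B$ and take fourth roots. ∎

Let $G_j$ now denote the distribution function of $P_j$. For $j\ge2$, let $m_j=h_{j-1}/h_j$, which is an integer. The law of $h_{j-1}V$ is the average of the laws of $h_jV+kh_j$ over $0\le k<m_j$. Hence

$$G_j(x)-G_{j-1}(x)=\frac1{m_j}\sum_{k<m_j}P_j\big((x-kh_j,x]\big),$$

and every interval on the right has $P_j$-measure at most $\omega(h_{j-1})$.

We define $\widehat F$ by replacing each $P_j$ with $\widehat P_j$ in the expansion $G_J=G_1+\sum_{j=2}^J(G_j-G_{j-1})$. We have $d_\infty(F_0,G_J)\le\omega(h_J)$. Using (16), together with Claim 4 for $\tau=1$ when $j=1$ and $\tau=\omega(h_{j-1})$ otherwise, we get

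$$\mathbb E\big[d_\infty(F_0,\widehat F)\big]\le C\sqrt{M_0256^{-J}}+C\sum_{j=1}^J\big(2^{-j}M_0^{1/4}n^{-1/2}+2^jn^{-3/4}\big).$$

Let $J\ge1$ be the smallest integer such that $256^J\ge n$. Then $2^J\le2n^{1/8}$, and (3) follows since $M_0\ge c$. ∎
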